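# Selecting More Features than Samples under Gross Errors: The $n/\epsilon^2$ Law of Gaussian Multi-task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature selection in multiple-response regression when an adversary overwrites a fraction $\epsilon$ of the response entries and the number $S$ of relevant features, among $p\ge 2S$, exceeds the sample size $n$. The design, the noise and the nonzero coefficients have i.i.d. Gaussian entries with known variances. With clean data, many tasks are known to reveal almost $n^2$ relevant features. We show that gross errors impose the limit $n/\epsilon^2$.

Suppose that $n\ll S\le cn^2/\log^2(np)$, that the signal-to-noise ratio is bounded below, and that there are at least $C(S/n)^2\log(np)$ tasks. Then the support can be found with $o(S)$ mistakes if and only if $\epsilon^2S/n\to0$. A polynomial-time estimator reaches this threshold up to a factor $\log^2(1/\epsilon)$. It also reaches the threshold for exact selection, $n^{3/2}/S$ errors per task, up to logarithmic factors. At a constant signal-to-noise ratio, no normalized design does better. At a high ratio and for $\epsilon$ below a constant, a rank-deficient design multiplies the limit by that ratio, up to a factor $\log^2(1/\epsilon)$, and this gain is the best possible.

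## 1 Introduction

The main promise of multi-task learning is that related tasks can substitute for samples. This is clearest in feature selection. Let $q$ regression tasks share an $n\times p$ design and a set of $S$ relevant features. Estimating the coefficients requires $n\ge S$, but identifying the features does not. If the coefficients vary independently across tasks, the $n\times n$ covariance matrix of the responses encodes the support, and almost $n^2$ features can be identified (Pal & Vaidyanathan, 2015; Fengler et al., 2021).

Xu and Leng (2012) asked whether multi-task regression survives gross errors. In their model $Y=X\Theta^*+W+G^*$, the coefficient matrix $\Theta^*$ is row-sparse, $W$ is noise, and $G^*$ has a limited number of arbitrary entries. Their estimator separates $G^*$ from $X\Theta^*$, and its guarantee for exactly sparse coefficients needs $n\ge2S$. It therefore does not cover the regime in which many tasks are indispensable. In that regime the relevant columns of a generic design span $\mathbb R^n$, so the responses of a task satisfy no linear relation against which an error could be checked.

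We determine how much of the benefit of many tasks remains, for Gaussian coefficients with a known common variance. Let $V$ be the variance of one response, in units where each relevant feature contributes 1, and let $\epsilon$ be the fraction of corrupted entries. For a Gaussian design with $V\gtrsim n$, $S\lesssim n^2/\log^2(np)$ and enough tasks, the smallest achievable number of selection mistakes is of order
$$\min\{S,\ \epsilon^2V^2/n\}.$$
This holds up to constants when $\epsilon V\ge n$, and up to logarithmic factors and rounding otherwise. Thus a constant fraction of errors is compatible with selecting many more than $n$ features, but no number of tasks restores the quadratic law. Up to logarithmic factors, we attain the bound in polynomial time and find the threshold for the best possible design.

We now discuss related work. For clean data, the closest results are those of Fengler et al. (2021) and Ramesh et al. (2021). The former fit the sample covariance matrix and reach $S$ of order $n^2$ up to logarithms; we use the same restricted isometry. The latter show that order $(S/n)^2\log p$ tasks are necessary and sufficient when each task has its own design. Neither allows gross errors.

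Guarantees under corrupted responses are available for one task (Nguyen & Tran, 2013; Dalalyan & Thompson, 2019; Karmalkar & Price, 2019; Diakonikolas et al., 2026) and for several (Wei et al., 2015). All of them estimate the coefficients and need $n\gtrsim S$. Durgin et al. (2017) propose an online method for joint support recovery from corrupted measurements. We know of no earlier guarantee under adversarial errors when $S>n$.

Several of our tools come from elsewhere. The decoder is a form of iterative hard thresholding (Blumensath & Davies, 2009), and Chen et al. (2013) used trimmed scores for robust selection. Couplings that change few coordinates are classical (Marton, 1986), and Liu et al. (2021) and Diakonikolas et al. (2025) used them for lower bounds under entrywise corruption. Theorem 3 uses a tournament in the style of Yatracos (1985), and Theorem 4 uses a real error-correcting code (Candès & Tao, 2005).

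**Notations:** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral (or Euclidean), Frobenius, nuclear and entrywise $\ell_1$ norms. The Euclidean norm of the $k$ entries of $Z$ of largest magnitude is $\|Z\|_{(k)}$. The $j$-th column of $X$ is $x_j$, the submatrix with columns $J$ is $X_J$, and $X_{IJ}$ also restricts the rows to $I$. The indicator vector of $B$ is $1_B$. The Gaussian width of $\mathcal K$ is $w(\mathcal K)=\mathbb E\sup_{K\in\mathcal K}\langle Z,K\rangle$ for standard Gaussian $Z$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem Formulation and the Main Results

We observe $X\in\mathbb R^{n\times p}$ and
$$Y=X\Theta^*+W+G^*\in\mathbb R^{n\times q}.$$
The rows of $\Theta^*$ vanish outside an unknown set $A$ of size $S$, and have i.i.d. $\mathcal N(0,1)$ entries on $A$. The noise $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma\ge0$. The matrices $X,\Theta^*,W$ are independent. The *Gaussian design* has i.i.d. $\mathcal N(0,1)$ entries.

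The matrix $G^*$ has at most $s=\epsilon nq$ nonzero entries. Their positions and values may depend on everything else, and they may fill entire tasks or entire samples. The parameters $S,\sigma,s$ are known, and the loss of an estimate $\hat A$ is $|\hat A\triangle A|$. Put
$$V=S+\sigma^2,\qquad \mu=n/V,\qquad \ell=\log(np),\qquad \bar\epsilon=\epsilon\log(e/\epsilon),$$
with $\bar\epsilon=0$ when $\epsilon=0$. Let $C_0$ be a sufficiently large universal constant, and let $\delta=C_0^{-1/2}$.

**Condition 1.** $p\ge2S$ and $V\ge C_0n$.

**Condition 2.** $C_0S\ell^2\le n^2$ and $q\ge C_0(V/n)^2\ell$.

Condition 1 describes problems that no single task can solve, because the relevant features outnumber the samples or because each is weak relative to the noise.

To define the estimator, divide $Y$ and $G^*$ by $\sqrt V$, and write $Y^*=Y-G^*$. This scaling is in force everywhere except Section 5. Let
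$$a_j=x_jx_j^\top-I,\qquad \mathcal A(u)=\sum_ju_ja_j,\qquad \Sigma_B=I+\mathcal A(1_B)/V,$$
and let $\mathcal A^*$ be the adjoint of $\mathcal A$. Given $X$, the columns $y_t$ of $Y^*$ are independent $\mathcal N(0,\Sigma_A)$ vectors. We also need the norm
$$\|T\|_\diamond=\sqrt\ell\,\|T\|_F+\ell\,\|T\|$$
and the set
$$\mathcal K_0=\{K:\|K\|_F\le R,\ \|K\|_1\le\sqrt{2s}\,R\},\qquad R=C\sqrt{\bar\epsilon nq}.$$

The estimator has three steps. Its constants, and the integer $k$ below, are fixed in Section 4.

1. **Trim.** Set the $s$ entries of $Y$ of largest magnitude to zero. Call the result $Y^0$, with columns $y^0_t$.

2. **Score.** Take $\mathcal K=\mathcal K_0$ and $\beta=C\bar\epsilon$. Find $K$ and a symmetric $N$ such that
$$K\in\mathcal K,\qquad \|N\|_*\le\beta nq,\qquad \|M\|_\diamond\le C_1\delta n\mu,\tag{1}$$
where
$$M=q^{-1}\big(Y^0Y^{0\top}+KY^{0\top}+Y^0K^\top+N\big)-I.$$
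Set $\zeta=\mathcal A^*(M)$. If $0<\bar\epsilon\ell\le c_1\mu$, use instead
$$\zeta_j=q^{-1}\min_{|\mathcal T|=q-k}\sum_{t\in\mathcal T}\langle x_j,y_t^0\rangle^2-\|x_j\|^2.\tag{2}$$

3. **Decode.** Start from $B=\emptyset$. Replace $B$ by the indices of the $S$ largest coordinates of
$$z=1_B+n^{-2}\big(V\zeta-\mathcal A^*\mathcal A(1_B)\big).$$
Do this $\lceil\log_2(2S)\rceil$ times and output $\hat A=B$.

Problem (1) is a semidefinite feasibility problem. The analysis tolerates a constant-factor violation of its bounds, so an approximate solution suffices and the estimator runs in polynomial time.

### Main results

"With high probability" means with probability at least $1-Cn^{-3}$. Our upper bounds hold for each fixed $A$, simultaneously for all admissible $G^*$.

**Theorem 1.** *For the Gaussian design, under Conditions 1 and 2, the estimator above satisfies with high probability*
$$|\hat A\triangle A|\le C\frac{\bar\epsilon^2V^2}{n}+C\min\Big\{\bar\epsilon V,\ \ell\,\frac{\bar\epsilon^2V^2}{n}\Big\}.$$

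The first term dominates when $\bar\epsilon V\ge n$. The next theorem shows that neither more tasks nor more computation can remove it, apart from the logarithm in $\bar\epsilon$.

**Theorem 2.** *Assume Condition 1. In each case below, for every estimator there are a support $A$ and an adversary for which the stated bound holds with probability at least $1/3$.*

*(a) For the Gaussian design and every $q$,*
$$|\hat A\triangle A|\ge\lfloor c\min\{S,\epsilon^2V^2/n\}\rfloor.$$

*(b) For every fixed or random design with $\mathbb E\|X\|_F^2\le np$, and every $q$,*
$$|\hat A\triangle A|\ge\lfloor c\min\{S,\epsilon^2\sigma^2V/n\}\rfloor.$$

*(c) For the Gaussian design with $p\ge CS$ and $q\le c(V/n)^2\log(p/S)$, we have $|\hat A\triangle A|\ge S/2$ even when $G^*=0$.*

Part (c) is a standard Fano bound. It shows that the number of tasks in Condition 2 has optimal order when $\log(p/S)\asymp\ell$. Exhaustive search removes the factor $\log^2(e/\epsilon)$ from Theorem 1.

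**Theorem 3.** *For the Gaussian design, under Conditions 1 and 2, some estimator satisfies $|\hat A\triangle A|\le C(n+\epsilon^2V^2/n)$ with high probability.*

Call a sequence of estimators *consistent* if $|\hat A\triangle A|/S\to0$ in probability, uniformly over supports and adversaries. The three theorems immediately give the following.

**Corollary 1.** *Consider Gaussian designs satisfying Conditions 1 and 2, with $S/n\to\infty$ and $\sigma^2=O(S)$.*

- *A consistent estimator exists if and only if $\epsilon^2S/n\to0$. A polynomial-time one exists if $\bar\epsilon^2S/n\to0$.*
- *Exact selection is possible in polynomial time if $\bar\epsilon n\le cn^{3/2}/(V\sqrt\ell)$. Every estimator fails at exact selection with worst-case probability at least $1/3$ if $\epsilon n\ge Cn^{3/2}/V$.*
- *If $\sigma^2\asymp S$, then $\epsilon^2S/n\to0$ is necessary for consistency under every design with $\mathbb E\|X\|_F^2\le np$.*

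When $\sigma^2\ll S$, parts (a) and (b) of Theorem 2 differ. The reason is that the Gaussian design is then suboptimal.

**Theorem 4.** *There is a universal $c_0>0$ with the following property. Under Conditions 1 and 2 and $\epsilon\le c_0/2$, there are a random design with $\mathbb E\|X\|_F^2\le np$ and an estimator such that, with high probability,*
$$|\hat A\triangle A|\le C\Big(\frac{\bar\epsilon^2\sigma^2V}{n}+\bar\epsilon\sigma\sqrt V+\frac{\bar\epsilon^2V^2}{n^2}\Big).$$
*If no task has more than $c_0n$ errors, a polynomial-time estimator satisfies this bound without the last term.*

In the regime of Corollary 1, and for $\epsilon\le c_0/2$, this design allows consistency when $\bar\epsilon^2\sigma^2/n\to0$. By Theorem 2(b), no normalized design allows it unless $\epsilon^2\sigma^2/n\to0$. With $\mathrm{SNR}=S/\sigma^2$, the threshold for the best design is therefore $S\approx\mathrm{SNR}\cdot n/\epsilon^2$, up to a factor $\log^2(e/\epsilon)$.

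**Example 1.** Take the Gaussian design, $\sigma^2\le S$, and $p\ge2S$ polynomial in $n$. For a small fixed $\epsilon$ and large $n$, Theorem 1 finds 99% of $S=cn/\bar\epsilon^2$ features from $O(\bar\epsilon^{-4}\log n)$ tasks. For $S=n^{7/4}$, order $n^{3/2}\log n$ clean tasks give exact selection. One error in every $cn^{1/4}$ tasks already rules this out, whereas consistent selection survives $o(n^{5/8})$ errors per task.

## 3 Conclusion

In the Gaussian model, gross errors limit how far tasks can substitute for samples. The limit is $n/\epsilon^2$ relevant features, a tractable method nearly attains it, and a better design helps only when the noise is small.

Our analysis assumes Gaussian coefficients with a known common variance. We have not treated unknown or unequal variances. We also do not know whether polynomial-time methods must lose the logarithmic factors in Theorem 1.

## 4 Proof of Theorem 1

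The errors can move the sample covariance matrix by about $\sqrt{\epsilon n}$ in Frobenius norm, while the signal has Frobenius norm about $n/\sqrt S$ when $V\asymp S$. Comparing these two quantities only reaches $S\approx n/\epsilon$. To go further, we split each direction $\mathcal A(u)$ into a spectrally flat part, with which sparse errors correlate weakly, and a low-rank part, which the last constraint in (1) controls.

Constants named $C$ do not depend on $C_0$. Condition 2 reads
$$\ell\sqrt S\le\delta n,\qquad \sqrt{\ell/q}\le\delta\mu.$$
We may assume $\epsilon\le1/2$, since otherwise the claimed bound exceeds $2S$.

### 4.1 Properties of the clean data

We use the following standard facts (see Vershynin, 2018). Here $g$ is a standard Gaussian vector, and each statement involving $\theta$ fails with probability at most $2e^{-\theta}$.

- **(F1)** For symmetric $T$, $|g^\top Tg-\operatorname{tr}T|\le C(\sqrt\theta\|T\|_F+\theta\|T\|)$.
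- **(F2)** A $b$-Lipschitz function of $g$ is within $b\sqrt{2\theta}$ of its mean.
- **(F3)** $w(T\mathcal K)\le\|T\|\,w(\mathcal K)$ for every linear map $T$.
- **(F4)** If a centered Gaussian vector $Z\in\mathbb R^d$ has coordinate variances at most $b^2$, then $\mathbb E\|Z\|_{(k)}\le Cb\sqrt{k\log(ed/k)}$. Independence is not needed.
- **(F5)** A standard Gaussian $d\times k$ matrix satisfies $\|ZZ^\top-kI\|\le C(\sqrt{k(d+\theta)}+d+\theta)$. In particular, $\|Z\|^2\le C(d+k+\theta)$.

We also use the following consequence of the restricted isometry theorem of Adamczak et al. (2011). Let $\xi_1,\dots,\xi_p\in\mathbb R^d$ be independent, centered and isotropic, with one-dimensional marginals of $\psi_1$ norm at most a universal constant. Let $k\le\min(p,d)$, $b\ge1$ and $h=\log(ep\sqrt d/k^{3/2})$. Then the matrix with columns $\xi_j/\sqrt d$ has restricted isometry constant of order $k$ at most $Cb^2h\sqrt{k/d}+1/20$, except with probability
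$$Ce^{-cb\sqrt k\,h}+2\Pr\big(\max_j\big|\|\xi_j\|^2/d-1\big|\ge1/20\big).$$

Define $M^*=Y^*Y^{*\top}/q-I$, the clean scores $\zeta^*=\mathcal A^*(M^*)$, and the ideal scores $\zeta^0=\mathcal A^*(\Sigma_A-I)$.

**Lemma 1.** *With high probability:*

*(a) $\big|\|\mathcal A(u)\|_F^2/n^2-\|u\|^2\big|\le\|u\|^2/8$ for all $3S$-sparse $u$.*

*(b) $\frac12I\preceq\Sigma_A\preceq2I$. Moreover, $\|X_J\|^2\le C(n+|J|\ell)$ and $\|X_{IJ}\|^2\le C(|I|+|J|)\ell$ for all $I,J$.*

*(c) $\|\zeta^*-\zeta^0\|_\infty\le C\delta n\mu$ and $\|M^*\|_\diamond\le C_1\delta n\mu$.*

*(d) For every admissible $G^*$, the matrix $Y^*-Y^0$ has at most $2s$ nonzero entries and belongs to $\mathcal K_0$.*

*Proof.* (a) The vectors $a_j/\sqrt2$ are isotropic in the space of symmetric matrices, which has dimension $d=n(n+1)/2$. Their marginals have bounded $\psi_1$ norm by (F1). Apply the cited theorem with $k=\min(3S,p)$ and a large constant $b$. We have $h\sqrt{k/d}\le C\delta$ and $\sqrt k\,h\ge\frac12\log d$. Since $\|a_j\|_F^2=\|x_j\|^4-2\|x_j\|^2+n$, the event concerning the norms has probability at most $2pe^{-cn}\le n^{-3}$.

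(b) By (F5), $\|\Sigma_A-I\|\le C(\sqrt{nS}+n)/V\le1/2$. The other two bounds follow from (F5) and a union bound.

(c) Condition on $X$. Since $\|a_j\|_F\le2n$, (F1) gives $\|\zeta^*-\zeta^0\|_\infty\le Cn\sqrt{\ell/q}$.

Let $Z=Y^*Y^{*\top}/q-\Sigma_A$. By (F5), $\|Z\|\le C(\sqrt{n/q}+n/q)$. Also $\|Z\|_F\le Cn/\sqrt q$. For $q\ge n$ this follows from the spectral bound. For $q<n$ it follows by bounding the two terms of $Z$ separately, the first having rank at most $q$. Hence $\|Z\|_\diamond\le Cn\sqrt{\ell/q}$. Finally, (a) gives $\|\Sigma_A-I\|_\diamond\le4\ell\sqrt S\mu\le4\delta n\mu$.

(d) The case $s=0$ is trivial. Otherwise $\bar\epsilon nq\ge\log n$, so (F2) and (F4) give $\|Y^*\|_{(2s)}\le R/2$. The matrix $G=Y-Y^0$ is a best $s$-sparse approximation of $Y$. Let $\Omega$ be the union of the supports of $G$ and $G^*$. The matrices $Y-G$ and $Y-G^*$ agree outside $\Omega$, so $\|(Y-G)_\Omega\|_F\le\|(Y-G^*)_\Omega\|_F$. Therefore
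$$\|G-G^*\|_F\le2\|(Y-G^*)_\Omega\|_F.\tag{3}$$
The right side is at most $R$, and $G-G^*=Y^*-Y^0$. □

### 4.2 From scores to the support

For even $m\in[2,2S]$, let $\mathcal U_m$ be the set of vectors with $m/2$ entries equal to $1$, $m/2$ entries equal to $-1$, and all others zero. Note that $|\mathcal U_m|\le e^{m\ell}$. Call $\zeta$ *$m$-accurate* if
$$\langle u,\zeta-\zeta^0\rangle\le mn\mu/4\qquad\text{for all }u\in\mathcal U_m.$$

**Lemma 2.** *If Lemma 1(a) holds and $\zeta$ is $m$-accurate, then the decoder returns $|\hat A\triangle A|\le m-2$.*

*Proof.* Consider one step from $B$ to $B^+$. Put $d=|B\triangle A|$, $d^+=|B^+\triangle A|$ and $u=1_{B^+}-1_A$. We have
$$z-1_A=(n^{-2}\mathcal A^*\mathcal A-I)(1_A-1_B)+(\zeta-\zeta^0)/(n\mu).$$
The choice of $B^+$ gives $\langle u,z\rangle\ge0$, while $\langle u,1_A\rangle=-d^+/2$.

Suppose $d^+\ge m$. Then $u$ is $d^+/m$ times the average of its subvectors in $\mathcal U_m$. Hence
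$$d^+/2\le\langle u,z-1_A\rangle\le\sqrt{dd^+}/8+d^+/4,$$
which gives $d^+\le d/4$. So every step has $d^+<m$ or $d^+\le d/4$. The initial distance is $S$, so the final distance is below $m$. It is also even. □

### 4.3 Spectral splitting

For a fixed $u\in\mathcal U_m$, the norm $\|\mathcal A(u)\|$ is at most of order $n+\sqrt{nm}$. This bound is not uniform in $u$, because the features can be chosen to align with a common direction. The next lemma confines the excess to a low-rank part.

**Lemma 3.** *With high probability, every $u\in\mathcal U_m$, for every even $m\le2S$, admits a decomposition $\mathcal A(u)=D_u+L_u$ that depends only on $X$ and $u$ and satisfies*
$$\|D_u\|\le C(n+\sqrt{nm}),\qquad \langle D_u,\mathcal A(u)\rangle=\|D_u\|_F^2\in[mn^2/2,\ 2mn^2],$$
$$|\langle L_u,T\rangle|\le Cm\|T\|_\diamond\quad\text{for all symmetric }T.$$

*Proof.* Let $J$ be the support of $u$. The entries of $u$ sum to zero, so $\mathcal A(u)=X_J\operatorname{diag}(u_J)X_J^\top$. If $m\ell\le n$, take $L_u=0$ and apply Lemma 1.

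Otherwise let $r=\lceil m\ell/n\rceil$, so that $r\le n$ and $rn\le2m\ell$. For fixed $u$ and $T$, (F1) shows that
$$|\langle\mathcal A(u),T\rangle|\le Cm\|T\|_\diamond\tag{4}$$
except with probability $2e^{-C'm\ell}$. Here $C'$ can be made any constant by increasing $C$.

We extend (4) to all symmetric $T$ of rank at most $r$ by a net, as in Candès and Plan (2011). Suppose $\|T\|_\diamond\le1$. Write $T=O\Lambda O^\top$, where $O$ has $r$ orthonormal columns and $\Lambda$ is diagonal. Approximate $O$ within $1/12$ in spectral norm, and $\Lambda$ within $1/12$ in $\|\cdot\|_\diamond$. This gives a $1/4$-net with at most $25^{nr+r}$ points. The approximation error is a sum of two symmetric matrices, each of rank at most $r$ and norm at most $1/4$. So the supremum over $T$ is at most twice the maximum over the net. A union bound now proves (4) for all $m$, all $u$ and all such $T$.

Let $P$ project onto $r$ eigenvectors of $\mathcal A(u)$ whose eigenvalues have largest modulus. Put $L_u=P\mathcal A(u)P$ and $D_u=\mathcal A(u)-L_u$. Then $\langle L_u,T\rangle=\langle\mathcal A(u),PTP\rangle$, and (4) gives the last claim.

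Taking $T$ to be the matrix sign of $L_u$ gives
$$r\|D_u\|\le\|L_u\|_*\le Cm(\sqrt{r\ell}+\ell).$$
Since $r\ge m\ell/n$, this is the first claim. Taking $T=L_u$ gives $\|L_u\|_F\le Cm\ell\le C\delta n\sqrt m$. The remaining claim follows from $\langle D_u,L_u\rangle=0$ and Lemma 1(a). □

### 4.4 Accuracy of the scores

**Lemma 4.** *Let $\mathcal K$ be a fixed symmetric convex set with $\sup_{K\in\mathcal K}\|K\|_F^2\le\beta nq$ and $w(\mathcal K)\le\beta nq$. With high probability, the following holds for every $Y^0\in Y^*+\mathcal K$. Problem (1) is feasible, and every solution gives $m$-accurate scores for all even $m\in[2,2S]$ with*
$$m\ge C(\beta^2V^2/n+\beta V).$$

*Proof.* Condition on $X$. By (F2), (F3) and a union bound, all $u\in\mathcal U_m$ satisfy
$$\sup_{K\in\mathcal K}|\langle D_uY^*,K\rangle|\le C\|D_u\|\big(\beta nq+\sqrt{\beta nq\,m\ell}\big).$$
The square root is at most $q\delta\mu\sqrt{\beta nm}$. When $\beta V\le m\le2S$, we have $\beta n\le m$ and $\beta\le2$, so $(n+\sqrt{nm})\sqrt{\beta nm}\le3nm$. Lemma 3 therefore gives
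$$\sup_{K\in\mathcal K}|\langle D_uY^*,K\rangle|+\|D_u\|\beta nq\le Cq\,mn\mu\Big(\frac{\beta V}{m}+\frac{\beta V}{\sqrt{nm}}+\delta\Big).\tag{5}$$

The choice $K^*=Y^*-Y^0$ and $N^*=K^*K^{*\top}$ gives $M=M^*$, so it is feasible by Lemma 1(c). Let $(K,N)$ be any solution, and put $H=K-K^*\in2\mathcal K$. Then
$$q(M-M^*)=HY^{*\top}+Y^*H^\top+N',$$
where $N'=N-N^*-HK^{*\top}-K^*H^\top$ satisfies $\|N'\|_*\le6\beta nq$. Thus $q\langle D_u,M-M^*\rangle$ is at most six times the left side of (5).

For the low-rank part, Lemma 3 and the last constraint in (1) give
$$\langle L_u,M-M^*\rangle\le Cm(\|M\|_\diamond+\|M^*\|_\diamond)\le C\delta mn\mu.$$
Adding the sampling error from Lemma 1(c), we obtain
$$\langle u,\zeta-\zeta^0\rangle\le Cmn\mu\Big(\frac{\beta V}{m}+\frac{\beta V}{\sqrt{nm}}+\delta\Big)\le mn\mu/4.\qquad\square$$

When errors are very rare, the term $\beta V$ dominates. Trimming the scores limits the effect of heavily corrupted tasks and improves this term. Let $\alpha\in(0,1)$ solve $\alpha\log(e/\alpha)=c_2\mu$, and take $k=\lceil\alpha q\rceil$ in (2).

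**Lemma 5.** *For suitable constants $c_1,c_2,C_2$, suppose that $0<\bar\epsilon\ell\le c_1\mu$. Let $m$ be the smallest even integer exceeding $C_2\ell\bar\epsilon^2V^2/n$, and suppose $m\le2S$. Then, with high probability, the scores (2) are $m$-accurate for every admissible $G^*$.*

*Proof.* The constants are chosen in the order $c_2,C_2,c_1,C_0$, with $c_1\le c_2$. We first record three consequences of these choices.

- We have $m\ell\le2\ell+C_2c_1^2n\le n$.
- We have $\alpha\ge(c_2\mu/2)^2$, so $\alpha q\ge1$ and $k\log(eq/k)\le2c_2\mu q$.
- We have $\alpha\ge\epsilon$, so $b:=2s/k\le2\bar\epsilon n/(c_2\mu)$.

By (F2) and (F4), with high probability, for every $j$ the sum of the $k$ largest values of $\langle x_j,y_t\rangle^2$ is at most
$$Cn\big(k\log(eq/k)+\ell\big)\le\omega q,\qquad \omega:=C(c_2+\delta)n\mu.$$

Let $\mathcal T$ omit the $k$ tasks in which $Y^0-Y^*$ has the most nonzero entries. Let $H$ equal $Y^0-Y^*$ on $\mathcal T$ and zero elsewhere. Then $H$ belongs to the fixed class $\mathcal H$ of matrices with Frobenius norm at most $R$, at most $2s$ nonzero entries, and at most $b$ nonzero entries per column.

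The trimmed sum in (2) is at most the sum over $\mathcal T$. It falls short of that sum by at most $k$ of its terms, hence by at most $2\omega q+2\|H^\top x_j\|^2$. Expand the squares, and note that terms independent of $j$ cancel against $u\in\mathcal U_m$. With $J$ the support of $u$, this gives
$$q\langle u,\zeta-\zeta^*\rangle\le3m\omega q+3\|X_J^\top H\|_F^2+2\langle\mathcal A(u)Y^*,H\rangle.\tag{6}$$

For the quadratic term, Lemma 1(b) applied to each column of $H$ gives
$$\Gamma^2:=\sup_{|J|=m,\ H\in\mathcal H}\|X_J^\top H\|_F^2\le C(m+b)\ell\bar\epsilon nq\le C\Big(c_1+\frac1{c_2C_2}\Big)qmn\mu.$$

For the linear term, Lemma 1(b) gives $\|X_J\|\le C\sqrt n$, and shows that each row of $\mathcal A(u)$ has norm at most $C\sqrt{nm\ell}$. Given $X$, the supremum of $\langle\mathcal A(u)Y^*,H\rangle$ over $\mathcal H$ therefore has mean at most
$$R\,\mathbb E\|\mathcal A(u)Y^*\|_{(2s)}\le C\bar\epsilon nq\sqrt{nm\ell}\le CC_2^{-1/2}qmn\mu,$$
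by (F4). This supremum is $C\sqrt n\,\Gamma$-Lipschitz in the underlying standard Gaussian matrix. By (F2) and a union bound over $u$, it exceeds its mean by at most $C\sqrt{nm\ell}\,\Gamma\le C\delta qmn\mu$.

Substituting into (6) and using Lemma 1(c) gives
$$\langle u,\zeta-\zeta^0\rangle\le C\Big(c_2+\frac1{c_2C_2}+C_2^{-1/2}+c_1+\delta\Big)mn\mu\le mn\mu/4.\qquad\square$$

### 4.5 Proof of the main theorem

*Proof of Theorem 1.* In each case below, take $m$ to be the smallest even integer exceeding the threshold of the relevant lemma. If $m>2S$, the bound $|\hat A\triangle A|\le m-2$ is trivial. Otherwise it follows from Lemma 2.

If $0<\bar\epsilon\ell\le c_1\mu$, Lemma 5 gives the bound $C_2\ell\bar\epsilon^2V^2/n$. In this case $\ell\bar\epsilon^2V^2/n\le\bar\epsilon V$, so the claim follows.

Otherwise we use Lemma 4. Every $K\in\mathcal K_0$ satisfies $\langle Z,K\rangle\le2R\|Z\|_{(2s)}$, as one sees by separating the $2s$ largest entries of $Z$ from the rest. By (F4), $\mathcal K_0$ meets the hypotheses of Lemma 4 with $\beta=C\bar\epsilon$. Together with Lemma 1(d), this gives the bound $C(\bar\epsilon^2V^2/n+\bar\epsilon V)$. In this case $\bar\epsilon V\le c_1^{-1}\ell\bar\epsilon^2V^2/n$, so the claim follows again. □

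## 5 Proof of Theorem 2

In this section the responses are not rescaled. The first step is to hide a change of covariance inside the isotropic part of a Gaussian vector.

**Lemma 6.** *Let $\Sigma,\Sigma'\succeq\Sigma_0\succeq\lambda I$ with $\lambda>0$, and put $\Delta=\Sigma-\Sigma'$. There is a coupling of $y\sim\mathcal N(0,\Sigma)$ and $y'\sim\mathcal N(0,\Sigma')$ such that*
$$\mathbb E\,\#\{i:y_i\ne y_i'\}\le\sqrt{n\operatorname{tr}(\Delta\Sigma_0^{-1}\Delta)/\lambda}.$$

*Proof.* Put $\Gamma=\Sigma-\frac\lambda2I\succeq\frac12\Sigma_0$ and $E=\Gamma^{-1/2}\Delta\Gamma^{-1/2}\preceq I$. For a standard Gaussian vector $\xi$, let
$$g=\Gamma^{1/2}\xi,\qquad g'=\Gamma^{1/2}(I-E)^{1/2}\xi.$$
Their covariances are $\Sigma-\frac\lambda2I$ and $\Sigma'-\frac\lambda2I$. Since $|1-\sqrt{1-x}|\le|x|$ for $x\le1$,
$$\mathbb E\|g-g'\|^2\le\operatorname{tr}(\Gamma E^2)=\operatorname{tr}(\Delta\Gamma^{-1}\Delta)\le2\operatorname{tr}(\Delta\Sigma_0^{-1}\Delta).$$
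Given $\xi$, couple $y_i\sim\mathcal N(g_i,\lambda/2)$ and $y_i'\sim\mathcal N(g_i',\lambda/2)$ maximally, independently over $i$. They differ with probability at most $|g_i-g_i'|/\sqrt{\pi\lambda}$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of (a) and (b).* Take $\lambda=V/2$ in (a). Take $\lambda=\sigma^2$ in (b), where we may assume $\sigma>0$. Let
$$m=2\lfloor c\min\{S,\epsilon^2\lambda V/n\}\rfloor\le S/4,$$
and assume $m>0$.

Independently of $X$, choose uniformly a set $A_0$ of $S-m$ features and $m$ disjoint pairs of features outside it. Put $\Sigma_0=X_{A_0}X_{A_0}^\top+\sigma^2I$. The event $\Sigma_0\succeq\lambda I$ is certain in (b). In (a) it has probability at least $0.99$, by (F5) and Condition 1.

Call a paired feature $j$ *good* if
$$\|x_j\|^2\le400n\qquad\text{and}\qquad l_j:=x_j^\top\Sigma_0^{-1}x_j\le3200n/V.$$
The first requirement fails with probability at most $1/400$. If $\sigma^2\ge S$, it implies the second.

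Suppose instead that $\sigma^2<S$. The leverage of $j$ within $A_0\cup\{j\}$ is
$$h_j=x_j^\top(\Sigma_0+x_jx_j^\top)^{-1}x_j=l_j/(1+l_j).$$
The leverages within any set sum to at most $n$. By exchangeability, $\mathbb Eh_j\le n/(S-m+1)\le2n/S$. So, except with probability $1/400$, we have $h_j\le800n/S\le1/2$, which gives $l_j\le3200n/V$.

In either case, both members of a pair are good with probability at least $0.99$. Call such a pair good. With probability at least $0.98$, at least half of the pairs are good.

Form $A$ by adding to $A_0$ one member of each pair, chosen by independent fair coins. Form $A'$ by reversing the choice in every good pair. Goodness does not depend on the coins, so each of $A$ and $A'$ is uniform and independent of $X$.

The difference $\Delta$ of the two response covariances is a sum, over the good pairs $\{j,j'\}$, of terms $\pm(x_jx_j^\top-x_{j'}x_{j'}^\top)$ with independent signs. Averaging over these signs gives
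$$\mathbb E\operatorname{tr}(\Delta\Sigma_0^{-1}\Delta)\le\sum_{\text{good }\{j,j'\}}2\big(l_j\|x_j\|^2+l_{j'}\|x_{j'}\|^2\big)\le Cmn^2/V.$$

Generate clean response matrices $Y^*$ and $Y'$ for $A$ and $A'$. When $\Sigma_0\succeq\lambda I$, couple them by Lemma 6, independently across tasks. On that event, the expected number of differing entries is at most
$$Cnq\sqrt{mn/(\lambda V)}\le s/20,$$
provided $c$ is small. Hence, with probability at least $0.9$, the two matrices differ in at most $s$ entries and $|A\triangle A'|\ge m$.

Consider two scenarios. In the first, the support is $A$, and the adversary draws $Y'$ from its conditional law and substitutes it whenever the budget permits. In the second, the support is $A'$ and the data $Y'$ are uncorrupted. On the event above, the estimator receives the same data in both scenarios, and its output is at distance at least $m/2$ from one of the two supports. So in one scenario it makes at least $m/2$ mistakes with probability at least $0.45$. The same then holds for some fixed support. □

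*Proof of (c).* By the Gilbert–Varshamov bound, there are $\exp(cS\log(p/S))$ supports with pairwise distances at least $S$. Let $A$ be uniform among them. Given $X$ and $A$, the columns of $Y/\sqrt V$ have covariance $\Sigma_A$.

Replace $\Sigma_A$ by $I$ whenever $\Sigma_A\succeq\frac12I$ fails. By (F5), this changes the joint law by at most $0.01$ in total variation. For $\Sigma\succeq\frac12I$, the Kullback–Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,I)$ is at most $\frac12\|\Sigma-I\|_F^2$. In the modified model, the mutual information between $A$ and $(X,Y)$ is therefore at most
$$\frac q2\cdot\frac{S(n^2+n)}{V^2}\le qS\mu^2.$$
Fano's inequality gives the claim. □

## 6 Proof of Theorem 3

We need a statistic that detects a change of covariance as well as a quadratic form does, but on which each entry has bounded influence.

**Lemma 7.** *Let $\frac12I\preceq\Sigma,\Sigma'\preceq2I$. Suppose that $\Delta=\Sigma-\Sigma'$ satisfies $\|\Delta\|_*\ge\kappa\sqrt n\|\Delta\|_F$ for some $\kappa>0$. Then there is a $\sqrt n$-Lipschitz function $F:\mathbb R^n\to\mathbb R$ that changes by at most $1$ when any one coordinate is changed, and satisfies*
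$$\mathbb E_{\mathcal N(0,\Sigma)}F-\mathbb E_{\mathcal N(0,\Sigma')}F\ge c(\kappa)\|\Delta\|_*.$$

*Proof.* Fix $b\ge1$, and let $\phi$ clip each coordinate to $[-b,b]$. For $I\preceq Q\preceq3I$, define
$$f_Q(y)=\max_{\|z\|_\infty\le b}\big\{\langle z,y\rangle-\tfrac12z^\top Q^{-1}z\big\}.$$
The gradient of $f_Q$ is the maximizer. It is the projection of $Qy$ onto the cube in the metric $Q^{-1}$, and it is $3$-Lipschitz in $y$. Therefore, almost everywhere,
$$\|\nabla(f_Q\circ\phi)(y)-Qy\|\le b\sqrt{\#\{i:|y_i|>b\}}+3\|y-\phi(y)\|+\sqrt3\,\|Qy-\phi(Qy)\|.$$
If $y$ is centered Gaussian with covariance at most $2I$, all coordinates of $y$ and $Qy$ have variance at most $18$. The right side then has $L^2$ norm at most $\eta(b)\sqrt n$, for a universal function with $\eta(b)\to0$ as $b\to\infty$.

Let $T$ be the matrix sign of $\Delta$, and set $F_0=(f_{2I+T}-f_{2I})\circ\phi$. Then $\nabla F_0(y)$ is within $2\eta(b)\sqrt n$ of $Ty$ in $L^2$. Put $\Sigma_t=\Sigma'+t\Delta$ for $t\in[0,1]$. Gaussian integration by parts gives
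$$\frac{d}{dt}\mathbb E_{\mathcal N(0,\Sigma_t)}F_0=\tfrac12\mathbb E\langle\nabla F_0(y),\Delta\Sigma_t^{-1}y\rangle\ge\tfrac12\|\Delta\|_*-\eta(b)\sqrt{2n}\,\|\Delta\|_F.$$
For a sufficiently large $b=b(\kappa)$, this is at least $\|\Delta\|_*/4$.

The partial derivatives of $f_{2I+T}-f_{2I}$ are bounded by $2b$, and each clipped coordinate ranges over an interval of length $2b$. So $F=F_0/(4b^2)$ has the required properties. □

*Proof of Theorem 3.* Work on the events of Lemmas 1 and 3. Call a set $B$ of size $S$ a *candidate* if $\frac12I\preceq\Sigma_B\preceq2I$. The true support is a candidate.

Take two candidates $B,B'$ at distance $m\ge n$, and put $u=1_B-1_{B'}$ and $\Delta=\mathcal A(u)/V$. Then
$$\|\Delta\|_*\ge\langle D_u,\Delta\rangle/\|D_u\|\ge c\mu\sqrt{nm},\qquad \|\Delta\|_F\le2\mu\sqrt m.$$
Lemma 7 therefore provides, for each such unordered pair, a function $F$ whose two expectations differ by at least $c_3\mu\sqrt{nm}$. Say that $B$ *beats* $B'$ if the average of $F$ over the columns of $Y$ is strictly closer to its expectation under $B$.

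Let $m_0=C(n+\epsilon^2V^2/n)$. Output any candidate that beats all candidates at distance at least $m_0$ from it.

Consider a pair consisting of $A$ and a candidate at distance $m\ge m_0$. The errors change the average of $F$ by at most $s/q=\epsilon n$. Given $X$, (F2) and a union bound over candidates show that, with high probability, every such clean average is within
$$C\sqrt{nm\ell/q}\le C\delta\mu\sqrt{nm}$$
of its expectation under $A$. These two deviations sum to less than $c_3\mu\sqrt{nm}/2$. So $A$ beats every candidate at distance at least $m_0$. An output therefore exists, and it lies within distance $m_0$ of $A$. □

## 7 Proof of Theorem 4

### 7.1 The design

Let $n'=\lfloor n/100\rfloor$. Fix an $n\times n'$ matrix $U$ with orthonormal columns, such that every submatrix with at most $2c_0n$ rows has spectral norm at most $1/4$. For a small $c_0$, an orthonormalized Gaussian matrix has this property with high probability. This follows from the usual bounds on its extreme singular values and a union bound over sets of rows.

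Take $X=UX'$, where $X'$ is an $n'\times p$ Gaussian design. Then $U^\top Y^*$ follows the Gaussian model with $n'$ samples, and Conditions 1 and 2 hold for it with $C_0$ reduced by a constant factor. From now on $D_u$ and $\Sigma_B$ refer to $X'$. The case $s=0$ follows from Theorem 1, so assume $s\ge1$.

Put $P=I-UU^\top$ and $\tau=\max\{\sigma/\sqrt V,\ c/V\}\le1$. The matrix $PY^*$ contains only noise. By (F2) and (F4), with high probability
$$\|Y^*\|_{(2s)}\le R/2,\qquad \|PY^*\|_{(2s)}\le\tau R/2.\tag{7}$$
By (F3), the set $\mathcal K=2\tau U^\top\mathcal K_0$ satisfies the hypotheses of Lemma 4 with $\beta=C\tau\bar\epsilon$. For a small $c$,
$$C(\beta^2V^2/n+\beta V)\le C'\big(\bar\epsilon^2\sigma^2V/n+\bar\epsilon\sigma\sqrt V\big)+1.$$
The loss is an even integer, so the added $1$ can be absorbed by doubling the constants. It is thus enough to prove bounds in terms of $\beta$.

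### 7.2 The polynomial-time estimator

Suppose no task has more than $c_0n$ errors. Let $\Pi$ be the projection onto matrices with at most $c_0n$ nonzero entries per column and at most $s$ in total. It keeps the largest entries within each column, and then the largest of those overall. Start from $G=\Pi Y$ and iterate
$$G^+=\Pi\big(Y-UU^\top(Y-G)\big).$$

The argument of $\Pi$ equals $G^*+PY^*+UU^\top(G-G^*)$. The reasoning that proved (3), together with (7) and the choice of $U$, shows that the initial error is at most $R$ and that
$$\|G^+-G^*\|_F\le\tau R+\tfrac18\|G-G^*\|_F.$$
After $O(\log V)$ iterations the error is at most $2\tau R$. The matrix $Y^0=U^\top(Y-G)$ then lies in $U^\top Y^*+\mathcal K$. Lemmas 4 and 2 give the second assertion of the theorem.

### 7.3 The general case

Let $B$ have size $S$. For $\tilde Y\in\mathbb R^{n\times q}$, write $\tilde z_t$ for the columns of $U^\top\tilde Y$. Call $(B,\tilde Y)$ *typical* if $\|P\tilde Y\|_{(2s)}\le\tau R/2$ and
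$$\Big|\sum_{t\in\mathcal T}\big(\tilde z_t^\top D_u\tilde z_t-\langle D_u,\Sigma_B\rangle\big)\Big|\le Cq\big(\bar\epsilon n\sqrt m+\delta mn\mu\big)\tag{8}$$
for every even $m\le2S$, every $u\in\mathcal U_m$, and every set $\mathcal T$ omitting at most $\epsilon q/c_0$ tasks.

The pair $(A,Y^*)$ is typical with high probability. To see this, apply (F1) to the sum over all tasks with $\theta=Cm\ell$, and to the sum over the omitted tasks with $\theta=C(\bar\epsilon q+m\ell)$. After a union bound, the left side of (8) is at most
$$C\|D_u\|_F\big(\bar\epsilon q+\sqrt{qm\ell}\big)+C\|D_u\|m\ell.$$
This gives (8), because $\ell\le\delta^2\mu^2q$ and $\mu\|D_u\|\le Cn$.

Output any $B$ for which some typical pair $(B,\tilde Y)$ has $\tilde Y$ differing from $Y$ in at most $s$ entries. The matrix $\tilde Y-Y^*$ then has at most $2s$ nonzero entries. Let $\mathcal T$ be the set of tasks in which it has at most $2c_0n$ of them. This set omits at most $\epsilon q/c_0\le q/2$ tasks. Let $H$ equal $\tilde Y-Y^*$ on $\mathcal T$ and zero elsewhere. By the choice of $U$ and typicality,
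$$\tfrac{15}{16}\|H\|_F^2\le\langle H,PH\rangle=\langle H,P(\tilde Y-Y^*)\rangle\le\tau R\|H\|_F.$$
Hence $K=U^\top H$ belongs to $\mathcal K$.

Suppose that $m=|B\triangle A|>\beta V$, and put $u=1_B-1_A$. Applying (8) to both typical pairs gives
$$|\mathcal T|\,\|D_u\|_F^2/V\le Cq\big(\bar\epsilon n\sqrt m+\delta mn\mu\big)+2|\langle D_uU^\top Y^*,K\rangle|+\|D_u\|\|K\|_F^2.$$
By Lemma 3, the left side is at least $cqmn\mu$. Using (5) and dividing by $qmn\mu$, we obtain
$$c\le C\Big(\frac{\bar\epsilon}{\mu\sqrt m}+\frac{\beta V}{m}+\frac{\beta V}{\sqrt{nm}}+\delta\Big).$$
Since $\delta$ is small, this forces $m\le C(\bar\epsilon^2V^2/n^2+\beta V+\beta^2V^2/n)$, as claimed. □
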